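# Reducing merit functions for general mixed quasivariational inequalities: a lower bound with exponent 1 − 1/κ, sharp as κ → 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for general mixed quasivariational inequalities have been stated for operators $g$ that are expanding and Lipschitz but not monotone. We ask how quickly the corresponding merit functions can be reduced. Suppose that $g$ is onto, stretches distances by factors between $1$ and $\kappa$, and has an $L$-Lipschitz derivative, with $L\ge1$ and the initial residual normalized to one. For every $\kappa>1$, halving the residual in high dimension can require $c(\kappa)L^{1-1/\kappa}$ evaluations, even for randomized methods that see all derivatives. Conversely, for every $\eta>0$ and all $\kappa$ sufficiently close to $1$, a deterministic method needs only $O(L^{(1+\eta)(1-1/\kappa)})$ evaluations. This upper bound extends to strongly $g$-monotone, $g$-Lipschitz, skew-symmetric problems with a solvable auxiliary problem. The optimal dimension-free exponent of $L$ is therefore asymptotic to $\kappa-1$ as $\kappa\to1$.

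## 1. Introduction

A general variational inequality, in the sense of Noor [14], involves its unknown through a second operator $g$. Adding a bifunction gives the general mixed quasivariational inequality. The source paper [18] associates with this problem a residual, a regularized merit function in the manner of Fukushima [4], and a D-merit function. Its Theorem 3.2 states that the residual is comparable to the distance from the solution. The operator $g$ is only required to be Lipschitz and expanding, and Remark 2.2 of [18] points out that expansion is weaker than strong monotonicity. Merit functions are meant to be minimized, so it is natural to ask whether such an error bound can be improved to a rate of convergence.

For smooth $g$, the benchmark is the damped Newton method. Its global phase takes $O(L)$ steps, where $L$ is the normalized Lipschitz constant of $g'$; see Polyak and Tremba [15] and the related method of Nesterov [13]. Yudin and Gasnikov [16] obtain lower bounds for methods of Gauss–Newton type, starting from a single scalar equation. Yue, Fang, and Lin [17] treat first-order minimization under the Polyak–Łojasiewicz condition, and Jang and Ryu [6] treat higher-order methods for contractions. We know of no earlier determination, even to first order in $\kappa-1$, of the exponent of $L$ for maps of distortion $\kappa$.

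In this paper, we prove that this exponent is at least $1-1/\kappa$ for every $\kappa>1$. Consequently, the constants in the error bound imply no dimension-free rate at all, even when its two sides almost agree. We then construct a method whose exponent is $(1+o(1))(1-1/\kappa)$ as $\kappa\to1$, so the leading constant cannot be improved. We do not determine the exact exponent for a fixed $\kappa$.

Several ideas are borrowed. Slow rotation by near-isometries goes back to John [7]; see [1] for sharp planar estimates and [10] for high-dimensional examples. Our hard map is a nonlinear relative of the cyclic shift, which is a classical obstacle for Krylov methods [12]. We hide it by the chain, random rotation, and soft projection techniques of [3]. Our method is designed through its transfer function, in the spirit of [8, 11], and uses the continuation argument of [11]. The main new ingredients are the planar map of Lemma 3.1 and the kernel of Lemma 3.4.

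## 2. Formulations and basic facts

Let $H$ be a real Hilbert space, let $T,g:H\to H$, and let $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$. The problem is to find $u\in H$, with $\varphi(g(u),g(u))$ finite, such that

$$\langle Tu,g(v)-g(u)\rangle+\varphi(g(v),g(u))-\varphi(g(u),g(u))\ge0,\qquad\forall v\in H.\tag{2.1}$$

**Definition 2.1.** The following inequalities are required for all $u,v\in H$.

(a) $T$ is *strongly $g$-monotone* with constant $\alpha>0$ if $\langle Tu-Tv,g(u)-g(v)\rangle\ge\alpha\|g(u)-g(v)\|^2$.

(b) $T$ is *$g$-Lipschitz* with constant $\beta$ if $\|Tu-Tv\|\le\beta\|g(u)-g(v)\|$.

(c) $\varphi$ is *skew-symmetric* if $\varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v)$.

**Definition 2.2.** For $\kappa>1$ and $L>0$, the class $\mathcal G(\kappa,L)$ consists of the Fréchet differentiable bijections $g$ of $H$ such that

$$\|u-v\|\le\|g(u)-g(v)\|\le\kappa\|u-v\|\tag{2.2}$$

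and $\|g'(u)-g'(v)\|\le L\|u-v\|$. Throughout,

$$\theta=1-1/\kappa .$$

**Remark 2.3.** Condition (2.2) is the hypothesis on $g$ in [18, Theorem 3.2], with the expansion constant scaled to one. In finite dimensions it implies that $g$ is onto.

For $g\in\mathcal G(\kappa,L)$, the operator $g'(u)$ is bounded below by $1$. It is also onto: the vectors $h_t=(g^{-1}(g(u)+ty)-u)/t$ are bounded, so $g'(u)h_t\to y$ as $t\to0$. Hence the Newton step $u^+=u+g'(u)^{-1}(y-g(u))$ satisfies

$$\|g(u^+)-y\|\le\tfrac L2\|g(u)-y\|^2.\tag{2.3}$$

For $T=g\in\mathcal G(\kappa,L)$ and $\varphi=0$, problem (2.1) becomes $g(\bar u)=0$. Here $\alpha=\beta=1$ and every resolvent is the identity, so all hypotheses of [18, Theorem 3.2] hold. The residual and the regularized merit function are

$$R(u)=\rho g(u),\qquad M_\rho(u)=\tfrac\rho2\|g(u)\|^2.\tag{2.4}$$

The difference $M_\rho-M_\mu$ is also a multiple of $\|g\|^2$. In this case (2.2) directly gives the error bound

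$$\frac{\|R(u)\|}{\rho\kappa}\le\|u-\bar u\|\le\frac{\|R(u)\|}{\rho}.\tag{2.5}$$

**Definition 2.4.** A *query* at $u$ returns $Tu$, $g(u)$, and all derivatives of $T$ and $g$ that exist at $u$. A *method* chooses each query, and its output, as a measurable function of the earlier answers and a random seed. It knows $\varphi$ and the constants of the class. Only queries are counted.

The method constructed below is deterministic and uses only $T$, $g$, and $g'$. For a general bifunction it needs the auxiliary problem of [18], which involves neither $T$ nor $g$ when written as follows.

**Assumption 2.5.** For $\rho=\alpha/\beta^2$ and each $z\in H$, there is $p=Q(z)$, with $\varphi(p,p)$ finite, such that

$$\langle p-z,v-p\rangle+\rho\varphi(v,p)-\rho\varphi(p,p)\ge0,\qquad\forall v\in H.$$

If $\varphi$ is skew-symmetric, adding two such inequalities gives $\|p-p'\|^2\le\langle z-z',p-p'\rangle$. Thus $Q$ is single-valued and nonexpansive. For $\varphi=0$ it is the identity.

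We use three standard facts.

- A proper smooth map $\mathbb R^n\to\mathbb R^n$ with everywhere invertible derivative is a diffeomorphism (Hadamard's theorem; see [9]).
- If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $\|a\|\le1$, then $\Pr(|\langle\xi,a\rangle|\ge t)\le2e^{-dt^2/2}$; see [2].
- The ultraproduct of Hilbert spaces $H_n$ along a free ultrafilter is a Hilbert space [5]. Its elements are classes $[v_n]$ of bounded sequences, and its inner product is the limit of the inner products along the ultrafilter.

An *orthogonal operator* means a surjective linear isometry. The next lemma bounds the speed at which a near-isometry can rotate as the scale changes.

**Lemma 2.6.** *Let $0<\varepsilon_n\to0$. Let $g_n$ be a bijection of $H_n$ that fixes $0$ and satisfies (2.2) with $\kappa=e^{\varepsilon_n}$. Then*

$$U(t)[v_n]=\big[e^{-t/\varepsilon_n}g_n(e^{t/\varepsilon_n}v_n)\big]$$

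*defines orthogonal operators on the ultraproduct, and $\|U(t)-U(s)\|\le|t-s|$.*

*Proof.* Each $U(t)$ is a surjective isometry fixing $0$, hence is orthogonal. We drop the index $n$, assume $\varepsilon\le1$, and put $f_\lambda(a)=e^{-\lambda}g(e^\lambda a)$. By polarization,

$$|\langle f_\lambda(a),f_\lambda(b)\rangle-\langle a,b\rangle|\le C\varepsilon(\|a\|^2+\|b\|^2).$$

Since $f_{\lambda'}(a)=e^{\lambda-\lambda'}f_\lambda(e^{\lambda'-\lambda}a)$, it follows that $|\langle f_{\lambda'}(a)-f_\lambda(a),f_\lambda(b)\rangle|\le C\varepsilon$ whenever $\|a\|,\|b\|,|\lambda-\lambda'|\le1$. Every unit vector equals $f_\lambda(b)$ for some $\|b\|\le1$. Therefore

$$\|f_{\lambda'}(a)-f_\lambda(a)\|\le C\varepsilon\qquad(\|a\|\le1,\ |\lambda-\lambda'|\le1).\tag{2.6}$$

This gives $\|U(t)-U(s)\|\le C|t-s|$. It remains to improve the constant to $1$.

Take an orthonormal pair $a,b$ in the ultraproduct, and represent it by orthonormal pairs in the spaces $H_n$. Fix $m\ge7$ and put

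$$h=2\pi/m,\qquad a_j=a\cos jh+b\sin jh,\qquad\Delta_\lambda^j=f_\lambda(a_{j+1})-f_\lambda(a_{j-1}).$$

Write $\mathbb E$ for the average over $j$ modulo $m$. The point $e^{\lambda+h}a_j$ has squared distance $2e^{2\lambda+h}(\cosh h-\cos h)$ from each of $e^\lambda a_{j\pm1}$. The squared distances between the corresponding images differ by at most $e^{2\varepsilon}-1$ times this number. On averaging their difference, the squared norms cancel. Using also $\mathbb E\langle f_\lambda(a_j),\Delta^j_\lambda\rangle=0$, we obtain

$$\big|\mathbb E\langle f_{\lambda+h}(a_j)-f_\lambda(a_j),\Delta_\lambda^j\rangle\big|\le(e^{2\varepsilon}-1)(\cosh h-\cos h).$$

Let $s<t$. Sum over $\lambda=s/\varepsilon+ih$ for $0\le i<N=\lfloor(t-s)/(\varepsilon h)\rfloor$. By (2.6), replacing every $\Delta^j_\lambda$ by $\Delta^j_{s/\varepsilon}$ changes the sum by at most $2(C\varepsilon N)^2$. The sum then telescopes. With $B=U(s)^{-1}U(t)-I$, its limit satisfies

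$$|\mathbb E\langle Ba_j,a_{j+1}-a_{j-1}\rangle|\le\frac{2(t-s)(\cosh h-\cos h)}h+O_h((t-s)^2).$$

The left side is $\sin h\,|\langle(B-B^*)a,b\rangle|$. Orthonormal pairs determine the norm of a skew-adjoint operator. Moreover, $B+B^*=-B^*B=O((t-s)^2)$. Hence

$$\|U(t)-U(s)\|=\|B\|\le\frac{\cosh h-\cos h}{h\sin h}(t-s)+O_h((t-s)^2).$$

Subdividing $[s,t]$ removes the last term, and the fraction tends to $1$ as $m\to\infty$. □

## 3. Main results

We first construct the hard problems. Put

$$\gamma=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad\frac{1+\gamma}{1-\gamma}=\kappa,\qquad\frac2{1+\gamma}=2-\theta.$$

Through Theorem 3.3, $C$ denotes constants that depend only on $\kappa$ and are bounded for $1<\kappa\le2$. Inequalities between differentials are understood to hold on each tangent vector.

**Lemma 3.1.** *There is a smooth norm-preserving map $\Psi(x,c)=(c^+,y)$ of $\mathbb R^2$ which is the identity for $x^2+c^2\le\frac12$ and satisfies*

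$$|(dc^+)^2-dc^2+dy^2-dx^2|\le\gamma(dx^2+dy^2),\tag{3.1}$$

$$|c^+-c|\le C(x^2+y^2)^{(1-\gamma)/2},\tag{3.2}$$

$$\|\Psi''[\xi,\xi]\|\le C(dx^2+dy^2),\qquad\xi=(dx,dc).\tag{3.3}$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. With $b=(1-\gamma)/3$, define

$$\mu(r)=\gamma\Big(1-\exp\Big(-b\int_0^{\log r}\chi\Big)\Big),\qquad w(r)=\exp\int_1^r\mu(s)\frac{ds}s.$$

Then $\mu=0$ and $w=1$ for $r\le1$. Writing $\dot\mu=r\mu'(r)$, we have $0\le\dot\mu\le b(\gamma-\mu)$. Since $\int_1^\infty(\gamma-\mu)\,ds/s\le1+1/b$, we also have

$$e^{-1-1/b}r^\gamma\le w(r)\le\max(1,r).\tag{3.4}$$

For $Z=X+iY\in\mathbb C$ and $r=|Z|$, set $z=Z(1+\mu\bar Z/Z)^{1/2}$, using the principal root, with $z=0$ at $Z=0$. Thus $z^2=Z^2+\mu r^2$. Define four smooth real functions of $Z$ by

$$x+y=\operatorname{Re}z,\qquad x-y=\operatorname{Im}z,\qquad c^++c=wX,\qquad c^+-c=Y/w.$$

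They satisfy

$$(c^+)^2-c^2=XY=\tfrac12\operatorname{Im}z^2=x^2-y^2.\tag{3.5}$$

For $r\le1$ we have $(c^+,y)=(x,c)$ and $x^2+c^2=r^2/2$, and (3.1) is trivial.

For $r\geq1$, put

$$\Omega=dZ+\mu\frac{\bar Z}r\,dr,\qquad W=\frac zZ\,dz.$$

Differentiating the definitions gives

$$(dc^+)^2-dc^2=\tfrac12\operatorname{Im}\Omega^2,\qquad W=\Omega+\frac{\dot\mu}2\frac{\bar Z}r\,dr.$$

Because $|dr|\le|dZ|$ and $\mu+\dot\mu/2\le\gamma$, we get

$$|W|\ge(1-\gamma)|dZ|,\qquad|W-\Omega|\le\frac{\gamma-\mu}6|W|.$$

Also $W^2=(1+\mu\bar Z/Z)\,dz^2$, so $|W|^2\le2|dz|^2$. Therefore

$$|\Omega^2-dz^2|\le3|W||W-\Omega|+\mu|dz|^2\le\gamma|dz|^2.$$

Taking half the imaginary part proves (3.1), since $\frac12\operatorname{Im}dz^2=dx^2-dy^2$ and $|dz|^2=2(dx^2+dy^2)$. We also have, for all $Z$,

$$|dZ|^2\le C(dx^2+dy^2),\qquad(1-\gamma)r^2\le|z|^2=2(x^2+y^2).\tag{3.6}$$

Let $A(Z)=(x,c)$ and $B(Z)=(c^+,y)$. If $dx=dc=0$, then (3.1) forces $dy=0$, and so $dZ=0$. By (3.5) and (3.6), $A$ is proper. Hence $A$ is a diffeomorphism, and we set $\Psi=B\circ A^{-1}$. This map preserves norms by (3.5). Estimate (3.2) follows from $|c^+-c|\le r/w$, (3.4), and (3.6).

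Finally, $r\mu'$ and $r^2\mu''$ are bounded. For $r\ge1$, the second derivatives of $z$, $wX$, and $Y/w$ are therefore $O(w/r)=O(1)$. Thus $A''$ and $B''$ are bounded, and (3.1) gives $\|\Psi'\|\le\sqrt\kappa$. For $\xi=A'\,dZ$,

$$\Psi''[\xi,\xi]=B''[dZ,dZ]-\Psi'A''[dZ,dZ].$$

Together with (3.6), this proves (3.3). □

The terms in (3.1) that involve $c$ telescope. This lets us compose arbitrarily many copies of $\Psi$ without increasing the distortion.

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$. Let $\Psi_j$ act as $\Psi$ on coordinates $(j-1,j)$ and fix the others. For $1\le m<n$ and a fixed parameter $r\ge1$, put

$$F_m=\Psi_1\circ\dots\circ\Psi_m,\qquad a(x)=\sqrt{1+\|x\|^2/r^2},\qquad G_m(x)=a(x)F_m\Big(\frac x{a(x)}\Big).$$

**Lemma 3.2.** *The map $G_m$ is a smooth diffeomorphism. Both $G_m$ and its inverse are $\sqrt\kappa$-Lipschitz, and $\|G_m''\|\le C$. If $v=x/a(x)$ satisfies $|v_m|\le\frac12$, then*

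$$\|G_m(x)-re_0\|^2\ge r^2(1-Cmr^{-\theta}).\tag{3.7}$$

*Proof.* The vector $y=F_m(v)$ is computed by

$$c_m=v_m,\qquad(c_{j-1},y_j)=\Psi(v_{j-1},c_j)\quad(j=m,\dots,1),\qquad y_0=c_0,$$

with $y_j=v_j$ for $j>m$. Thus $\|y\|=\|v\|$. Summing (3.1) gives

$$\big|\|dy\|^2-\|dv\|^2\big|\le\gamma(\|dy\|^2+\|dv\|^2).$$

The singular values of $F_m'$ therefore lie in $[\kappa^{-1/2},\kappa^{1/2}]$, for every $m$.

By the chain rule, $F_m''[dv,dv]$ is a sum of $m$ terms. The $j$th is the second derivative of $\Psi_j$ on its incoming tangent vector, multiplied by $F_{j-1}'$, where $F_0=I$. Hence (3.3) gives

$$\|F_m''[dv,dv]\|\le C\sum_{j=1}^m(dv_{j-1}^2+dy_j^2)\le C\|dv\|^2.$$

We now pass to $G_m$. For $x\ne0$, split the domain along $v$ and the range along $F_m(v)$. Since $F_m$ preserves norms, differentiation in the radial and tangential directions gives the block forms

$$F_m'(v)=\begin{pmatrix}1&0\\p&D\end{pmatrix},\qquad G_m'(x)=\begin{pmatrix}1&0\\\lambda p&D\end{pmatrix},\qquad\lambda=a(x)^{-2}.$$

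The second matrix and its inverse are both affine in $\lambda$. The matrices at $\lambda=1$ and $\lambda=-1$ are orthogonally equivalent. By convexity, $G_m'$ and its inverse have norm at most $\sqrt\kappa$, and this extends to $x=0$ by continuity. As $G_m$ preserves norms, it is proper, and the assertions about $G_m$ and its inverse follow.

Along a line traversed at unit speed,

$$G_m''=a''\big(F_m(v)-F_m'(v)v\big)+aF_m''[v',v'].$$

Here $|a''|\le r^{-2}$, $\|v\|\le r$, and $\|v'\|\le2/a$. This expression is therefore bounded by $C$, and polarization gives $\|G_m''\|\le C$.

For any $s>0$, (3.2) and Young's inequality yield

$$2s|c_{j-1}-c_j|\le\tfrac12(v_{j-1}^2+y_j^2)+Cs^{2-\theta}.$$

Summing, we find $2sy_0\le2s|v_m|+\|v\|^2+Cms^{2-\theta}$. Thus

$$\|F_m(v)-se_0\|^2\ge s^2-2s|v_m|-Cms^{2-\theta}.$$

If $\|x\|\le2r$, take $s=r/a$ and multiply by $a^2$. Since $a\le\sqrt5$, we obtain (3.7). If $\|x\|>2r$, then $\|G_m(x)-re_0\|\ge r$ by norm preservation. □

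We can now prove the lower bound.

**Theorem 3.3.** *Let $\kappa>1$, $L\ge1$, $N\ge1$, and*

$$n\ge N+1+8L^2\log\big(20(N+1)^2\big).$$

*For every randomized method making $N$ queries in $\mathbb R^n$, there is a smooth $g\in\mathcal G(\kappa,L)$ with $\|g(0)\|=1$ that has the following property. On problem (2.1) with $T=g$ and $\varphi=0$, the output $u$ satisfies*

$$\frac{\|R(u)\|^2}{\|R(0)\|^2}=\frac{M_\rho(u)}{M_\rho(0)}\ge1-\frac{CN}{L^{1-1/\kappa}}\tag{3.8}$$

*with probability at least $9/10$.*

*Proof.* Let $C_0\ge1$ bound $\|G_m''\|$, and put $m=N+1$ and $r=L/(\kappa C_0)$. If $r<1$, then (3.8) holds trivially for $C\ge\kappa C_0$ and $g(u)=u-e_0$. Suppose that $r\ge1$.

Choose $V$ uniformly among the orthogonal matrices that fix $e_0$, and define

$$g_k(u)=r^{-1}VG_k(\sqrt\kappa\,rV^{\mathsf T}u)-e_0,\qquad1\le k\le m.$$

By Lemma 3.2, $g_k\in\mathcal G(\kappa,L)$, and $g_k(0)=-e_0$. The map $g_k$ depends on $V$ only through $Ve_1,\dots,Ve_k$. Our instance is $g=g_m$.

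Consider a simulated run in which the $k$th query $u_k$ is answered using $g_k$, and denote the output by $u_m$. Then $u_k$ depends only on the seed and $Ve_1,\dots,Ve_{k-1}$. Put

$$x^k=\sqrt\kappa\,rV^{\mathsf T}u_k,\qquad v^k=x^k/a(x^k).$$

The vector $Vv^k$ is determined by $u_k$ and has norm less than $r$.

Condition on the seed and on $Ve_1,\dots,Ve_{k-1}$. For $j\ge k$, the column $Ve_j$ is uniform on the unit sphere of an $(n-k)$-dimensional subspace. Since $v^k_j=\langle Ve_j,Vv^k\rangle$, the probability that $|v_j^k|\ge\frac12$ for some $1\le k\le j\le m$ is at most

$$2m^2\exp\Big(-\frac{n-m}{8r^2}\Big)\le\frac1{10}.$$

Outside this event, $\Psi_m,\dots,\Psi_{k+1}$ all act as the identity near $v^k$. Hence $g=g_k$ near $u_k$ for each $k$, and the true run coincides with the simulated one. Moreover $|v_m^m|<\frac12$, so (3.7) gives

$$\|g(u_m)\|^2\ge1-Cmr^{-\theta}.$$

By (2.4), this is (3.8) after enlarging $C$. Averaging over $V$ yields a fixed instance with the stated probability. □

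Letting $L$ grow in (3.8) shows that the error bound (2.5) implies no dimension-free rate, however close $\kappa$ is to $1$.

We next show that the exponent in (3.8) is asymptotically optimal. By Lemma 2.6, a near-isometry viewed at successive scales resembles a Lipschitz path of orthogonal operators. The task is to invert the last operator on the path while inverting only the first. We do this by smoothing the path with the kernel

$$h(w)=\frac{\operatorname{sech}w+\operatorname{sech}^2w}{\pi+2}.$$

This kernel is even and analytic for $|\operatorname{Im}w|<\pi/2$, and $\int_{\mathbb R}h(w-t)\,dt=1$ on that strip. Real operators are extended to the complexification of the underlying space.

**Lemma 3.4.** *Let $0<\nu<1$ and $A=4/(1-\nu)$. The following holds for every $\omega<\pi/2$ sufficiently close to $\pi/2$, depending only on $\nu$. Let $U(t)$, $t\in\mathbb R$, be a $\nu$-Lipschitz path of orthogonal operators that is constant for $t\le0$ and for all large $t$. Then*

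$$\Theta(w)=\int_{\mathbb R}h(w-t)U(t)\,dt$$

*is invertible and satisfies $\|\Theta(w)^{-1}\|\le A$ throughout the strip $|\operatorname{Im}w|\le\omega$.*

*Proof.* (a) *The boundary.* Let $w=t_0+i\omega$ and $\delta=\pi/2-\omega$. For a unit vector $\xi$, put $f(t)=\langle U(t_0+t)\xi,U(t_0)\xi\rangle$. Then

$$|f|\le1,\qquad|f(t)-1|\le\nu|t|,\qquad0\le1-\operatorname{Re}f(t)\le t^2/2.\tag{3.9}$$

With $\zeta=t+i\delta$, we have $\cosh(t-i\omega)=-i\sinh\zeta$. Consequently

$$(\pi+2)\|\Theta(w)\xi\|\ge\operatorname{Re}\int_{\mathbb R}\Big(\frac i{\sinh\zeta}-\frac1{\sinh^2\zeta}\Big)f(t)\,dt.\tag{3.10}$$

Fix $0<a\le1$. Below, $o(1)$ refers to $\delta\to0$ with $a$ fixed, and all error terms are uniform in $f$.

For $|t|>a$, the modulus of the kernel in (3.10) tends to $\cosh t/\sinh^2t$. Dominated convergence applies because $|\sinh\zeta|\ge|\sinh t|$. This region therefore contributes at least

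$$-2/\sinh a-o(1)\ge-2/a-o(1).$$

For $|t|\le a$, the kernel is $i/\zeta-1/\zeta^2+O(1)$. By (3.9), the integrand is

$$\frac i\zeta-\frac1{\zeta^2}-\frac{i\operatorname{Im}f(t)}{\zeta^2}+O(1).$$

The first two terms integrate to

$$2\arctan\frac a\delta+\frac{2a}{a^2+\delta^2}=\pi+\frac2a+o(1).$$

The real part of the third term is at least $-2\nu\delta t^2/(t^2+\delta^2)^2$, whose integral over $\mathbb R$ is $-\pi\nu$.

The terms $\pm2/a$ cancel, so the right side of (3.10) is at least $\pi(1-\nu)-O(a)-o(1)$. Choose $a$, and then $\delta$, so small that this exceeds $\pi(1-\nu)/2$. It follows that

$$\|\Theta(w)\xi\|\ge\|\xi\|/A\qquad(|\operatorname{Im}w|=\omega),\tag{3.11}$$

where the lower boundary line is handled by conjugation.

(b) *The interior.* For $\lambda\ge0$, let $\Theta_\lambda$ correspond to the path $U(\min(t,\lambda))$. Each $\Theta_\lambda$ is bounded and analytic on the strip and satisfies (3.11). It depends on $\lambda$ in a Lipschitz manner in the supremum norm, and $\Theta_0=U(0)$.

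Suppose that $\|\Theta_\lambda^{-1}\|\le A$ on the strip. For $\lambda'$ within a fixed distance of $\lambda$, the Neumann series gives $\Theta_{\lambda'}$ a bounded analytic inverse. By (3.11), this inverse has norm at most $A$ on the boundary. The three-lines theorem gives the same bound inside. Finitely many such steps lead from $\Theta_0$ to $\Theta$. □

The width of the strip determines the length of the following recursion.

**Lemma 3.5.** *For every $c>1$ there are $\tau>0$, a finite set $E\subset[0,\tau]$, real numbers $a_i(t)$ for $i\ge1$ and $t\in E$, and positive integers $k,p$ with $kp\le e^{c\tau}$, having the following property. Let $U$ be a $1$-Lipschitz path of orthogonal operators on $[0,\tau]$, and let $\|b_0\|=1$. Suppose that*

$$b_j=-\sum_{t\in E}U(t)\Big(\sum_{i=1}^ja_i(t)x_{j-i}\Big)\qquad(1\le j<k),\tag{3.12}$$

$$\|U(0)x_j-b_j\|\le2^{-p}\|b_j\|\qquad(0\le j<k).\tag{3.13}$$

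*Then $\|U(\tau)(x_0+\dots+x_{k-1})-b_0\|\le1/3$.*

*Proof.* Choose $\nu$ and $\omega$ as in Lemma 3.4 with $\pi/(2\omega\nu)<c$, and put $d=1/(100A)$. Extend $U$ constantly outside $[0,\tau]$, and let $\Theta$ correspond to the path $t\mapsto U(\nu t)$. Fix $t_*>0$ with $2\int_{t_*}^\infty h\le d$. Then

$$\|\Theta(-t_*)-U(0)\|\le d,\qquad\|\Theta(\tau/\nu+t_*)-U(\tau)\|\le d.$$

Let $E$ be a grid in $[0,\tau]$ containing both endpoints. Define $\widetilde\Theta$ in the same way as $\Theta$, with $\nu t$ rounded to the nearest point of $E$. For a sufficiently small mesh, independent of $U$, we have $\|\widetilde\Theta-\Theta\|\le d$ on the strip.

Define $\varrho>1$ and a map of the disc $|z|<\varrho$ into the strip by

$$\frac{\varrho+1}{\varrho-1}=\exp\Big(\frac\pi{2\omega}\Big(\frac\tau\nu+2t_*\Big)\Big),\qquad w(z)=-t_*+\frac{2\omega}\pi\log\frac{\varrho+z}{\varrho-z}.$$

Thus $w(0)=-t_*$ and $w(1)=\tau/\nu+t_*$. The coefficients $a_i(t)$ are defined by

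$$\Phi(z):=U(0)+\widetilde\Theta(w(z))-\widetilde\Theta(w(0))=U(0)+\sum_{i\ge1}z^i\sum_{t\in E}a_i(t)U(t).$$

More precisely, they are the Taylor coefficients of the integrals of $h(w(z)-\cdot)$ over the rounding intervals. They are therefore real and independent of $U$.

We have $\|\Phi(z)-\Theta(w(z))\|\le3d$. Hence $\|\Phi(z)^{-1}\|\le2A$ on the disc, and $\|\Phi(1)-U(\tau)\|\le4d$. Cauchy's estimates give

$$\Phi(z)^{-1}=\sum_{j\ge0}N_jz^j,\qquad\|N_j\|\le2A\varrho^{-j}.$$

Take the least positive integers $k$ and $p$ such that

$$2A\sum_{j\ge k}\varrho^{-j}\le\tfrac1{10},\qquad2^p\ge160A^2k^2.$$

As $\tau\to\infty$, we have $k=O(\tau e^{\pi\tau/(2\omega\nu)})$ and $p=O(\tau)$. Fix $\tau$ so large that $kp\le e^{c\tau}$.

Put $\delta_j=U(0)x_j-b_j$. By (3.13), $\|\delta_j\|\le2^{1-p}\|x_j\|$. The recursion says that

$$\Phi(z)\sum_{j<k}x_jz^j\equiv b_0+\sum_{j<k}\delta_jz^j\pmod{z^k},$$

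and so $x_j=N_jb_0+\sum_{i\le j}N_{j-i}\delta_i$. For $X=\max_j\|x_j\|$, this gives $X\le2A+4Ak2^{-p}X$, whence $X\le4A$. Consequently

$$\Big\|\sum_{j<k}x_j-\Phi(1)^{-1}b_0\Big\|\le16A^2k^22^{-p}+\tfrac1{10}\le\tfrac15.$$

Finally, $\|U(\tau)\Phi(1)^{-1}b_0-b_0\|\le8Ad=0.08$. The two errors sum to less than $1/3$. □

We now apply this recursion to $g$ itself, at every scale.

**Theorem 3.6.** *For every $\eta>0$ there are $\kappa_\eta\in(1,2]$ and $C_\eta$ such that the following holds for $1<\kappa\le\kappa_\eta$ and $L>0$, in every real Hilbert space. There is a deterministic method which, for any $g\in\mathcal G(\kappa,L)$ and $u,y\in H$, finds $u^+$ with*

$$\|g(u^+)-y\|\le\tfrac12s,\qquad s=\|g(u)-y\|,$$

*using at most $C_\eta(1+Ls)^{(1+\eta)\theta}$ evaluations of $g$ and $g'$.*

*Proof.* Fix $c>1$ with $c^2<1+\eta$, take the data of Lemma 3.5, and put $\varepsilon=\log\kappa$.

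(a) *The method.* If $Ls\le1$, return the Newton step, which suffices by (2.3). Otherwise put

$$s_t=se^{(t-\tau)/\varepsilon},\qquad U_t(v)=\frac{g(u+s_tv)-g(u)}{s_t},\qquad b_0=\frac{y-g(u)}s.$$

Run (3.12)–(3.13) with the nonlinear maps $U_t$ in place of $U(t)$. To obtain $x_j$, call the method itself $p$ times in succession, starting at $u$, with target $g(u)+s_0b_j$. Write the resulting point as $u+s_0x_j$. If these calls succeed, then (3.13) holds. Return

$$u^+=u+s\sum_{j<k}x_j.$$

The residual of this point is $s\|U_\tau(\sum_jx_j)-b_0\|$.

(b) *One level.* Let $\varepsilon\le1$. We have $\|v\|\le\|U_t(v)\|\le3\|v\|$, so (3.13) gives $\|x_j\|\le2\|b_j\|$. By induction on $j$, it follows that $\|b_j\|\le B$, where $B$ depends only on the data of Lemma 3.5.

We claim that, for all sufficiently small $\varepsilon$, the nonlinear relations (3.12)–(3.13) imply

$$\Big\|U_\tau\Big(\sum_{j<k}x_j\Big)-b_0\Big\|\le\tfrac12,\tag{3.14}$$

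whatever the space, the map, and the points involved. Otherwise there are counterexamples with $\varepsilon_n\to0$. Apply Lemma 2.6, taking $g_n$ to be the map $U_0$ of the $n$th counterexample. The maps $U_t$ then induce a $1$-Lipschitz path of orthogonal operators on the ultraproduct. The finitely many bounded sequences $x_j$ and $b_j$ define vectors that satisfy (3.12)–(3.13) for this path. Their final error is at least $1/2$, which contradicts Lemma 3.5.

(c) *The count.* Take $\kappa_\eta$ so close to $1$ that, for $1<\kappa\le\kappa_\eta$, the claim holds and

$$Be^{-\tau/\varepsilon}\le e^{-\tau/(c\varepsilon)},\qquad c^2\varepsilon\le(1+\eta)\theta.$$

The second condition can be met because $\theta=1-e^{-\varepsilon}$.

Each inner call starts with a residual of at most $se^{-\tau/(c\varepsilon)}$. By induction on the number of such reductions needed to reach $1/L$, the method terminates and is correct. Its recursion tree has depth at most

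$$1+\frac{c\varepsilon}\tau\log(1+Ls)$$

and branching at most $kp\le e^{c\tau}$. Each node makes at most $k|E|+1$ queries of its own. The total is therefore at most $C_\eta(1+Ls)^{c^2\varepsilon}$. □

The same exponent suffices for the full problem (2.1).

**Theorem 3.7.** *Let $\eta>0$, $1<\kappa\le\kappa_\eta$, and $g\in\mathcal G(\kappa,L)$. Let $T$ be strongly $g$-monotone and $g$-Lipschitz with constants $\alpha$ and $\beta$. Let $\varphi$ be skew-symmetric, and let Assumption 2.5 hold. Then (2.1) has a unique solution $\bar u$. For any $u_0$ and $0<\xi<1$, a deterministic method finds $u$ with $\|u-\bar u\|\le\xi\|u_0-\bar u\|$ using at most*

$$C(\eta,\beta/\alpha)\,\big(1+L\|u_0-\bar u\|\big)^{(1+\eta)\theta}\log(2/\xi)$$

*queries.*

*Proof.* The map $\Gamma(y)=Q(y-\rho Tg^{-1}(y))$ is a contraction with factor $q=(1-\alpha^2/\beta^2)^{1/2}$. Since $g$ is onto, $u$ solves (2.1) exactly when $g(u)$ is a fixed point of $\Gamma$. This proves existence and uniqueness.

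Given $u_i$, one query yields $y_i=Q(g(u_i)-\rho Tu_i)$. With $d_i=\|g(u_i)-g(\bar u)\|$, we have

$$\|y_i-g(\bar u)\|\le qd_i,\qquad\|y_i-g(u_i)\|\le2d_i.$$

Obtain $u_{i+1}$ by applying Theorem 3.6 with target $y_i$ a total of $\lceil\log_2(4/(1-q))\rceil$ times. Then $d_{i+1}\le\frac{1+q}2d_i$. Each outer step costs at most $C(\eta,\beta/\alpha)(1+2Ld_0)^{(1+\eta)\theta}$ queries. The result follows from (2.2) and $\kappa\le2$. □

Finally, we compare the two bounds. Consider the problems with $T=g\in\mathcal G(\kappa,L)$, $\varphi=0$, and $\|g(0)\|=1$. Let $N(\kappa,L)$ be the least positive number of queries with which, in every finite dimension, some randomized method achieves $\|R(u)\|\le\frac12\|R(0)\|$ with probability at least $1/2$ on each such problem. Theorems 3.3 and 3.6 give the following.

**Corollary 3.8.** *There is an absolute constant $c_0>0$ such that, for every $\eta>0$, there is $C'_\eta$ with*

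$$c_0L^{1-1/\kappa}\le N(\kappa,L)\le C'_\eta L^{(1+\eta)(1-1/\kappa)}$$

*for all $L\ge1$ and $1<\kappa\le\kappa_\eta$. In particular,*

$$\lim_{\kappa\downarrow1}\ \frac1{\kappa-1}\ \limsup_{L\to\infty}\frac{\log N(\kappa,L)}{\log L}=1,$$

*and the same holds with $\liminf$ in place of $\limsup$.*

**Remark 3.9.** If $g$ is also strongly monotone with a known constant $\sigma>0$, then $u\mapsto u-\sigma\kappa^{-2}(g(u)-y)$ is a contraction. The cost of halving the residual is then independent of $L$. Corollary 3.8 thus gives the cost of weakening strong monotonicity to expansion, to first order in $\kappa-1$. To that order, neither randomization nor higher derivatives improve the exponent. The threshold $\kappa_\eta$ comes from a compactness argument and is not explicit, and we do not claim that $1-1/\kappa$ is the exact exponent for any fixed $\kappa$.
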